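# ON MONOTONE QUASI-EQUILIBRIA WITH CONTINUOUS CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We determine the compact convex sets, in separated locally convex spaces, on which every monotone hemicontinuous quasi-equilibrium problem with a continuous, compact convex valued constraint mapping is solvable. They are the sets which are polyhedral at each non-extreme point. In finite dimension the same condition is necessary and sufficient for quasi-variational inequalities; in infinite dimension the answer for these depends on the surrounding space.

## 1. Introduction and problem setting.

Let $X$ be a real separated locally convex space, $X^*$ its dual with the weak* topology, and $C\subset X$ a nonempty compact convex set. By a *constraint mapping* we mean a mapping $K:C\rightrightarrows C$ which is upper and lower semicontinuous and has nonempty compact convex values. Given a real topological vector space $Y$, $T:C\rightrightarrows Y$ and $f:C\times C\times Y\to\mathbb R$, the *quasi-equilibrium problem* asks for $\overline u,\overline y$ with

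$$\overline u\in K(\overline u),\ \ \overline y\in T(\overline u),\ \ f(x,\overline u,\overline y)\ge0\quad\forall x\in K(\overline u).\tag{1}$$

We use the hypotheses of Noor and Oettli [12], Theorems 5 and 6.

(A) $T$ has nonempty compact convex values and is upper semicontinuous on each line segment in $C$.

(B) For $x,u\in C$ and $y\in Y$, the function $f(\cdot,u,y)$ is convex and lower semicontinuous, $f(x,u,\cdot)$ is concave, and $f(x,\cdot,\cdot)$ is upper semicontinuous on $[u,x]\times Y$. Moreover $f(u,u,y)=0$ for $y\in T(u)$.

(M) $f(x_2,x_1,y_1)+f(x_1,x_2,y_2)\le0$ whenever $y_1\in T(x_1)$, $y_2\in T(x_2)$.

For $Y=X^*$ and $f(x,u,y)=\langle x-u,y\rangle$ we obtain the *quasi-variational inequality*

$$\overline u\in K(\overline u),\ \ \overline y\in T(\overline u),\ \ \langle x-\overline u,\overline y\rangle\ge0\quad\forall x\in K(\overline u).\tag{2}$$

Here (B) is automatic, and (M) says that $T$ is monotone. For $Y=\{0\}$ and $f(x,u,0)=\varphi(x)-\varphi(u)$, with $\varphi:C\to\mathbb R$ convex and lower semicontinuous, all three hypotheses hold. This gives the *quasi-minimization problem*

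$$\overline u\in K(\overline u),\ \ \varphi(x)\ge\varphi(\overline u)\quad\forall x\in K(\overline u).\tag{3}$$

Two kinds of existence theorems on compact sets are proved in [12]. In Theorems 2 and 4 there, $K$ is continuous and $T$ is upper semicontinuous on all of $C$. In Theorems 6 and 7, monotonicity makes (A) sufficient, but lower semicontinuity is demanded of

$$H(u,x):=\sup\{f(x,z,y)\mid z\in K(u),\ y\in T(z)\}\tag{4}$$

instead of $K$. For constant $K$ this costs nothing. In general it couples $K$ with $f$ and $T$, and it is hard to verify. The natural improvement would be to replace it by the continuity of $K$. We find exactly the sets $C$ on which this is possible.

The related theorems known to us carry extra hypotheses as well. Shih and Tan [15] assume, for monotone $T$, either that $\{u\mid H(u,u)>0\}$ is open, or that $K$ is continuous and $T$ is lower semicontinuous into the strong dual. Aussel and Cotrina [1] treat generalized monotone operators with a weaker continuity along segments. They require either that the values of $K$ have interior points, or a further semicontinuity of $T$. The closest geometric result is the theorem of Gale, Klee and Rockafellar [5], which ties the upper semicontinuity of convex functions to the polyhedrality of their domain. For (1) the extreme points turn out to be irrelevant, so that the admissible sets include Euclidean balls as well as polytopes, but not cylinders.

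Section 2 proves existence without any condition on (4), also for quasimonotone operators. Section 3 constructs an unsolvable problem on every remaining finite-dimensional set. Section 4 does so on every infinite-dimensional set, which completes the characterization (Theorem 4). Section 5 shows that (2), unlike (1), can be universally solvable on an infinite-dimensional set.

## 2. Existence results.

For $x\in C$ set $D_x:=\mathbb R_+(C-x)$ and $L_x:=D_x\cap(-D_x)$. Thus $x$ is extreme iff $L_x=\{0\}$. We call $x$ a *polyhedral point*, and $C$ *polyhedral at* $x$, iff the cone $D_x$ is finitely generated. If such a point exists, then $C$ is finite-dimensional.

If $z$ lies in an open segment $(q,x)$ with $q,x\in C$, then $D_z$ contains $\mathbb R(x-q)$, and therefore

$$D_z=D_q+\mathbb R(x-q).\tag{5}$$

In particular $z$ is polyhedral whenever $q$ is.

Next let $D_z$ be generated by $v_1-z,\dots,v_m-z$ with $v_i\in C$, and let $|\cdot|$ be a Euclidean norm on the span of $C$. By Carathéodory's theorem each element of $D_z$ is a nonnegative combination of linearly independent generators. Hence there is a constant $c$ such that each $z'\in C$ has a representation

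$$z'=z+\sum_i\lambda_i(v_i-z),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le c\,|z'-z|.\tag{6}$$

So $z$ has a neighbourhood in $C$ which is a polytope. By compactness, if all points of $C$ are polyhedral, then $C$ is a polytope.

The following device is familiar from the theory of abstract economies; compare [16].

**Lemma 1.** *Let $K$ be a constraint mapping, and let $P:C\rightrightarrows C$ have convex values. Suppose that each fixed point of $K$ has a neighbourhood in $C$ on which $K\cap P$ has a continuous selection. Then $u\in K(u)\cap P(u)$ for some $u$.*

*Proof.* The fixed point set $F$ of $K$ is compact. A partition of unity gives a continuous selection $\sigma$ of $K\cap P$ on a relatively open set $U\supset F$. Put $Q(u):=\{\sigma(u)\}$ on $U$ and $Q(u):=K(u)$ elsewhere. Then $Q$ is upper semicontinuous with nonempty compact convex values, so it has a fixed point [4]. This point lies in $F\subset U$. □

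**Lemma 2.** *Assume* (A) *and* (B). *Let $u\in K(u)$, and suppose that no pair $(u,y)$ solves* (1). *Then there is $x\in K(u)$, $x\ne u$, such that all $z\in(u,x)$ close to $u$ satisfy*

$$f(u,z,y)>0\quad\forall y\in T(z).\tag{7}$$

*If $K(u)$ contains a polyhedral point of $C$, then $x$ can be chosen so that these $z$ are polyhedral.*

*Proof.* The function $\psi(x):=\max_{y\in T(u)}f(x,u,y)$ is finite and convex. If $\psi\ge0$ on $K(u)$, the minimax theorem gives a solution $(u,y)$; see the proof of Theorem 5 in [12]. Hence $\psi(x)<0$ for some $x\in K(u)$, and $x\neq u$. If $q\in K(u)$ is polyhedral, we move $x$ slightly towards $q$. This preserves $\psi(x)<0$, and by (5) it makes all points of $(u,x]$ polyhedral.

By the maximum theorem [3], $z\mapsto\max_{y\in T(z)}f(x,z,y)$ is upper semicontinuous on $[u,x]$. So it is negative near $u$. For $z=(1-t)u+tx$ and $y\in T(z)$ we have

$$0=f(z,z,y)\le(1-t)f(u,z,y)+tf(x,z,y),$$

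and (7) follows. □

Recall that $T:C\rightrightarrows X^*$ is *quasimonotone* iff $\langle x_2-x_1,y_1\rangle>0$ implies $\langle x_2-x_1,y_2\rangle\ge0$, for all $y_i\in T(x_i)$.

**Theorem 1.** *Let $C$ be finite-dimensional and $K$ a constraint mapping. Suppose that:*

(i) (A) *and* (B) *hold;*

(ii) *either* (M) *holds, or the problem has the form* (2) *with $T$ quasimonotone;*

(iii) *whenever $u\in K(u)$, the set $K(u)$ is a singleton or contains a polyhedral point of $C$.*

*Then* (1) *is solvable.*

*Proof.* Suppose not. We construct a mapping $P$ which satisfies the hypothesis of Lemma 1 and violates its conclusion.

Let $u\in K(u)$. Lemma 2 shows that $K(u)$ is not a singleton, and then gives a polyhedral point $z\in K(u)$ satisfying (7). Take $v_1,\dots,v_m$ as in (6). Let $\sigma(u')$ be the point of $K(u')$ nearest to $z$. By the maximum theorem $\sigma$ is continuous, and $\sigma(u)=z$. So the hypothesis of Lemma 1 holds at $u$ if

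$$z'\in P(u')\quad\text{for all }(u',z')\in C\times C\text{ close to }(u,z).\tag{8}$$

Assume first (M), and set

$$P(u'):=\{x\in C\mid f(x,u',y')<0\ \ \forall y'\in T(u')\}.\tag{9}$$

This set is convex and does not contain $u'$. Fix $y\in T(z)$ and $y_i\in T(v_i)$. The lower semicontinuous functions $f(\cdot,v_i,y_i)$ have a common lower bound $-b$ on $C$. Write $z'$ as in (6), and put $\lambda:=\sum\lambda_i$. If $\lambda\le1$, convexity and (M) give for all $y'\in T(u')$

$$f(z',u',y')\le(1-\lambda)f(z,u',y')+\sum_i\lambda_if(v_i,u',y')\le-(1-\lambda)f(u',z,y)+\lambda b.$$

As $(u',z')\to(u,z)$, we have $\lambda\to0$ and $\liminf f(u',z,y)\ge f(u,z,y)>0$. This proves (8).

In the quasimonotone case set instead

$$P(u'):=\operatorname{conv}\{x\in C\mid\langle u'-x,y\rangle>0\text{ for some }y\in T(x)\}.$$

Put $z_0:=z$ and $z_i:=z+\varepsilon(v_i-z)$. For small $\varepsilon>0$, (7) and (A) give $y_i\in T(z_i)$ with $\langle u-z_i,y_i\rangle>0$ for $i=0,\dots,m$. These inequalities persist when $u$ is replaced by a nearby $u'$. By (6), $\operatorname{conv}\{z_0,\dots,z_m\}$ is a neighbourhood of $z$ in $C$. So (8) holds again.

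It remains to exclude $u\in K(u)\cap P(u)$ in this case, for which we use an argument from [2]. Suppose $u$ is a convex combination of points $x_i$ with $\langle u-x_i,\eta_i\rangle>0$, $\eta_i\in T(x_i)$. For $w\in C$ near $u$ we still have $\langle w-x_i,\eta_i\rangle>0$. Hence $\langle w-x_i,y\rangle\ge0$ for all $y\in T(w)$, and so $\langle w-u,y\rangle\ge0$. This contradicts Lemma 2. □

A convex subset of $C$ with more than one point contains a non-extreme point of $C$. So (iii) holds for every $K$ if all non-extreme points of $C$ are polyhedral.

## 3. The finite-dimensional case.

We start with an explicit instance. It uses the classical discontinuous convex function $x_1^2/x_2$; see [14], Section 10.

**Example.** Let $C:=\{x\in\mathbb R^3\mid x_1^2\le x_2\le1,\ |x_3|\le1\}$. For $x_2>0$ set

$$\varphi(x):=x_3+\frac{10\,(x_1^2/x_2)^2}{2+x_3},\qquad T(x):=\nabla\varphi(x).$$

On the edge $x_2=0$ set $\varphi(x):=x_3$ and $T(x):=(0,0,1)$. Then $\varphi$ is convex and $T(x)$ is a subgradient at $x$, so $T$ is monotone. Along a segment ending on the edge we have $T(x)\to(0,0,1)$, by homogeneity in $(x_1,x_2)$. Thus (A) holds.

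With $t:=(1-u_3)/2$ let $K(u):=\{(t,t^2)\}\times[-1,1]$, and let $u\in K(u)$. If $u_3<1$, then $T_3(u)=1-10/(2+u_3)^2<0$, and (2) would force $u_3=1$. If $u_3=1$, then $T_3(u)=1$, and (2) would force $u_3=-1$. Hence (2) has no solution.

In the notation of [12], Theorem 7, this is the quasi-complementarity problem for the cone $\mathbb R_+(0,0,1)$ and the polynomial mapping $S(u):=u-(t,t^2,-1)$. The coercivity assumption (iv) of that theorem holds with $v=u$ if $u_3<1$, and with $v=0$ if $u_3=1$. Only the hypothesis on (4) fails.

The next lemma isolates the mechanism. It is valid in any $X$.

**Lemma 3.** *Let $d\in X$ and $s\in X^*$ satisfy $s(d)=1$, and let $I:=[-\varepsilon d,\varepsilon d]$ with $\varepsilon>0$. Let $t_1>0$, and let $\gamma:[0,t_1]\to\ker s$ be continuous, with $\gamma(0)=0$ and $\gamma(t)+I\subset C$. For $\kappa>0$ define the constraint mapping*

$$K(u):=\gamma(\tau(u))+I,\qquad\tau(u):=\min\{t_1,\ \kappa\max(0,-s(u))\}.\tag{10}$$

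*If $\varphi$ increases strictly in the direction $d$ on $I$, and decreases strictly in this direction on $\gamma(t)+I$ for all $t>0$, then* (3) *has no solution. If $T$ is single-valued, and $\langle d,T(\cdot)\rangle$ is positive on $I$ and negative on $\gamma(t)+I$ for all $t>0$, then* (2) *has no solution.*

*Proof.* Let $u$ be a solution. If $s(u)\ge0$, then $K(u)=I$, and so $s(u)=-\varepsilon$. If $s(u)<0$, then $\tau(u)>0$, and so $s(u)=\varepsilon$. Both cases are contradictory. □

We also need a local variant of Klee's characterizations of polyhedra [8].

**Lemma 4.** *If $C\subset\mathbb R^n$ has a point which is neither extreme nor polyhedral, then it has a non-extreme point $p$ such that $D_p$ is not closed.*

*Proof.* Among the points which are neither extreme nor polyhedral, choose $p$ with $\dim L_p$ maximal. Write $D:=D_p$ and $L:=L_p$. For $q\in D\setminus L$ and small $\varepsilon>0$, the point $p+\varepsilon q$ is non-extreme, and by (5) its cone is $D+\mathbb Rq$. This cone contains $L+\mathbb Rq$, so it is finitely generated by maximality.

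Suppose $D$ is closed. The closed pointed cone $D\cap L^\perp$ is not $\{0\}$, since $D\ne L$. So it has a compact base $B=\{q\in D\cap L^\perp\mid h(q)=1\}$ with $h$ linear. For each $q\in B$ the cone

$$\mathbb R_+(B-q)=(D+\mathbb Rq)\cap L^\perp\cap\ker h$$

is finitely generated. Hence $B$ is a polytope, and $D=L+\mathbb R_+B$ is finitely generated, a contradiction. □

**Theorem 2.** *Let $C\subset\mathbb R^n$ have a point which is neither extreme nor polyhedral, and let $k>0$. Then there are a lower semicontinuous convex $\varphi:C\to\mathbb R$, a mapping $T:C\to\mathbb R^n$ and a constraint mapping $K$ such that:*

(i) *$T(x)$ is a subgradient of $\varphi$ at $x$, and $\langle x-x',T(x)-T(x')\rangle\ge|x-x'|^2$ for all $x,x'\in C$;*

(ii) *$T$ is Lipschitz continuous on every polytope contained in $C$;*

(iii) *$K(u)=m(u)+I$, where $I$ is a segment and $m$ has Lipschitz constant at most $k$;*

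(iv) *neither* (2) *nor* (3) *has a solution.*

*Proof.* Translate $C$ so that the point of Lemma 4 is $0$, and write $D:=D_0$, $L:=L_0$. Choose a unit vector $d$ and $\varepsilon\in(0,1)$ with $\pm2\varepsilon d\in C$. Put $s:=\langle\cdot,d\rangle$ and $I:=[-\varepsilon d,\varepsilon d]$.

We first construct the curve. Take $v\in(\operatorname{cl}D)\setminus D$ and $w$ in the relative interior of $D$. Since $D+\mathbb Rd=D$, we may assume $s(v)=s(w)=0$. For $t>0$ we have $v+tw\in D$. By convexity the function

$$r(t):=\max\{r\in[0,1]\mid r(v+t'w)\in C\ \ \forall t'\in[t,1]\}$$

is positive on $(0,1]$, and it is nondecreasing. Therefore

$$\gamma(t):=\frac12\Big(\int_0^tr(t')\,dt'\Big)(v+tw)\qquad(0\le t\le1)$$

is a Lipschitz curve in $\ker s$ with $2\gamma(t)\in C$. Hence $\gamma(t)+I\subset C$.

Next we exhaust $D$ by closed cones. The sets $A_j:=\operatorname{conv}\{x\in C\mid\operatorname{dist}(x,L)\ge1/j\}$ are compact. They do not meet $L$, because a sum of elements of $D$ lies in $L$ only if each summand does. So the convex cones $D^j:=L+\mathbb R_+A_j$ are closed (we put $D^j:=L$ if $A_j=\emptyset$). They increase with $j$, and their union is $D$. Since $v\notin D^j$, there are vectors $a_j$ with

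$$\langle v,a_j\rangle>0,\qquad\langle x,a_j\rangle\le0\quad\forall x\in D^j.$$

In particular $\langle d,a_j\rangle=0$.

Choose $1\ge t_1>t_2>\dots\to0$ such that $\langle v+tw,a_j\rangle>0$ for $0\le t\le t_j$. Fix $c>\max_C|s|$. After multiplying $a_j$ by a positive number we have

$$\langle\gamma(t),a_j\rangle\ge2(c+1)\quad\text{for }t_{j+1}\le t\le t_j.\tag{11}$$

With $\alpha_+:=\max(\alpha,0)$ define

$$\varphi(x):=\frac12|x+d|^2+\sum_{j=1}^\infty\frac{\langle x,a_j\rangle_+^2}{c+s(x)},$$

and let $T(x)$ be the sum of the gradients of the individual terms. On $\{c+s>0\}$ each term is nonnegative and convex, with a locally Lipschitz gradient. Every polytope in $C$ lies in some $D^j$, and on it all terms of index at least $j$ vanish together with their gradients. Thus $\varphi$ is finite, convex and lower semicontinuous on $C$, and (i) and (ii) hold.

Finally,

$$\langle d,T(x)\rangle=1+s(x)-\sum_j\frac{\langle x,a_j\rangle_+^2}{(c+s(x))^2}.$$

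On $I$ this is at least $1-\varepsilon>0$. On $\gamma(t)+I$ with $0<t\le t_1$ it is at most $2-4<0$, by (11). It is also the derivative of $\varphi$ along these segments. Lemma 3 gives (iv), and (iii) holds if $\kappa$ in (10) is small. □

**Remark 1.** By (iii), the projections onto $K(u)$ and $K(u')$ differ everywhere by at most $k|u-u'|$. So on these sets solvability is not restored by adding strong monotonicity on $C$ and the projection condition (ii) of [12], Theorem 9, however small its constant.

## 4. The infinite-dimensional case.

Here the curve in Lemma 3 will be obtained from a sequence.

**Lemma 5.** *Let $g:X\to[0,\infty]$ be sublinear and lower semicontinuous. Let $x_j\to0$, with $g(x_j)=1$ and $g(-x_j)\le1$. Then there is a continuous $\gamma:[0,1]\to\operatorname{conv}\{0,x_1,x_2,\dots\}$ with $\gamma(0)=0$ and $g(\gamma(t))\ge1/8$ for $t>0$.*

*Proof.* By lower semicontinuity we can pass to a subsequence such that $g(\frac12x_j+\lambda x_{j+1})\ge\frac14$ for $0\le\lambda\le1$. Consider the polygon with successive vertices $x_j$, $\frac12x_j$, $\frac12x_j+x_{j+1}$, $x_{j+1}$. We have $g\ge\frac12$ on its first edge and $g\ge\frac14$ on its second. On the third edge,

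$$g(\lambda x_j+x_{j+1})\ge g(x_{j+1})-\lambda g(-x_j)\ge\tfrac12\qquad(0\le\lambda\le\tfrac12).$$

Let $2\gamma(t)$ run through this polygon as $t$ decreases from $1/j$ to $1/(j+1)$. Continuity at $0$ follows from $x_j\to0$. □

We apply this in the following situation. Let $0$ be a non-extreme point of $C$. Choose $d\ne0$ with $\pm d\in C$, and $s\in X^*$ with $s(d)=1$. Set

$$Rx:=x-s(x)d,\qquad C':=R(C)\subset\ker s.$$

For $\delta:=1/(2+\max_C|s|)$, convexity gives $\delta C'+[-\delta d,\delta d]\subset C$. If the points $x_j$ of Lemma 5 lie in $C'$, we multiply the curve by $\delta$ and put $\varepsilon:=\delta/32$, $I:=[-\varepsilon d,\varepsilon d]$. The result is a curve in $\ker s$ with

$$\gamma(0)=0,\qquad\gamma(t)+I\subset C,\qquad g(\gamma(t))\ge4\varepsilon\ \text{ for }t>0.\tag{12}$$

Two known theorems are needed. If $B\subset X$ is compact, convex and symmetric, then its span, with unit ball $B$, is a dual Banach space whose weak* topology agrees on $B$ with the topology of $X$ (Dixmier–Ng [10]). Every infinite-dimensional dual Banach space contains a weak* null sequence of unit vectors (Josefson–Nissenzweig [7], [11]).

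**Theorem 3.** *If $C$ is infinite-dimensional, then there are a bounded lower semicontinuous convex $\varphi:C\to\mathbb R$ and a constraint mapping $K$, whose values are translates of one segment, such that* (3) *has no solution.*

*Proof.* Choose affinely independent $a_1,a_2,\dots\in C$. Since $C$ is compact and convex, $p:=\sum2^{-j}a_j$ belongs to $C$, and $p=2^{-j}a_j+(1-2^{-j})b_j$ with $b_j\in C$. Hence $a_j-p\in L_p$ for all $j$, and $L_p$ is infinite-dimensional. Translate so that $p=0$, and take $d,s,R,C'$ as above.

Let $g$ be the gauge of $C'$. It is sublinear and lower semicontinuous. The set $B:=C'\cap(-C')$ is compact, convex and symmetric, and its gauge is $\max(g(x),g(-x))$. Its span contains $R(L_0)$, so it is infinite-dimensional. The two quoted theorems give $x_j\in B$ with $x_j\to0$ and $\max(g(x_j),g(-x_j))=1$. After changing signs, $g(x_j)=1$. So we have a curve satisfying (12).

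Define

$$\varphi(x):=s(x)+2\big(g(Rx)-s(x)-2\varepsilon\big)_+.$$

This function is convex and lower semicontinuous. It is bounded on $C$, since $g(Rx)\le1$ there. On $I$ it equals $s$. On $\gamma(t)+I$ with $t>0$ it equals a constant minus $s$. Now apply Lemma 3. □

We arrive at the main result.

**Theorem 4.** *For a nonempty compact convex subset $C$ of a separated locally convex space the following are equivalent:*

(a) *Problem* (1) *is solvable for every constraint mapping and all data satisfying* (A), (B), (M).

(b) *Problem* (3) *is solvable for every constraint mapping and every lower semicontinuous convex $\varphi:C\to\mathbb R$.*

(c) *$C$ is polyhedral at each of its non-extreme points (and hence finite-dimensional).*

*If $C$ is finite-dimensional, they are also equivalent to each of the following:*

(d) *Problem* (2) *is solvable for every constraint mapping and every monotone $T$ satisfying* (A).

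(e) *The same holds for every quasimonotone $T$ satisfying* (A).

*Proof.* By Theorem 1, (c) implies (a) and (e). Clearly (a) implies (b), and (e) implies (d). By Theorem 3, (b) forces $C$ to be finite-dimensional. In that case Theorem 2, applied in the span of $C$, shows that each of (b) and (d) implies (c). For (d) we extend the values of $T$ to $X$ by a fixed linear extension operator. □

**Remark 2.** Condition (c) holds for polytopes, for strictly convex bodies in $\mathbb R^n$, and for all plane sets. So the Example has the least possible dimension. A product $C_1\times C_2$ of sets with more than one point satisfies (c) only if both factors are polytopes. Indeed, if $x_2$ is non-extreme in $C_2$, then every $(x_1,x_2)$ is non-extreme, so every $x_1\in C_1$ must be polyhedral.

The function in Theorem 3 need not have subgradients in $X^*$, so it does not settle (2). In dual Banach spaces we can replace it by an operator built from a running maximum. Its monotonicity is a discrete form of the standard inequality for the play operator of hysteresis theory; see [9].

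**Theorem 5.** *Let $X$ be the dual of a Banach space $E$, with the weak\* topology, so that $X^*=E$. Suppose $C$ contains a convergent sequence which does not converge in norm. Then* (2) *is unsolvable for some constraint mapping and some bounded, monotone, norm-to-norm continuous $T:C\to E$.*

*Proof.* Averaging the sequence with a fixed point of $C$ different from its limit, we make the limit non-extreme. We translate it to $0$ and call the sequence $(c_j)$. Take $d,s,R,C'$ as above. Since $s(c_j)\to0$, a subsequence satisfies $\|Rc_j\|\ge\eta>0$. Lemma 5 applies to $g:=\|\cdot\|/\eta$ and $x_j:=\eta Rc_j/\|Rc_j\|\in C'$, and yields (12).

The curve lies in a norm separable subspace. So there is a bounded sequence $(e_j)$ in $E$ with $\sup_j\langle\gamma(t),e_j\rangle=g(\gamma(t))$ for all $t$. Define a bounded sequence $(b_j)$ in $E$ by $\langle x,b_j\rangle:=\langle Rx,e_j\rangle-s(x)$. Put $M_0:=0$ and

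$$a_j(x):=\langle x,b_j\rangle-2\varepsilon,\qquad M_j:=\max(0,a_1,\dots,a_j),\qquad\mu_j:=M_j-M_{j-1},$$

$$T(x):=\frac\varepsilon2\,s+\sum_{j=1}^\infty\mu_j(x)\,b_j.$$

The nonnegative functions $\mu_j$ and their sum $M:=\sup_jM_j$ are norm continuous and bounded on $C$. Hence $x\mapsto(\mu_j(x))_j$ is bounded and norm continuous into $\ell_1$. It follows that $T$ is bounded and norm continuous into $E$.

Let primes denote values at a second point $x'$, and put $\Delta_j:=M_j-M_j'$. Since $a_j\le M_j$, with equality wherever $\mu_j>0$, we have

$$(a_j-a_j')(\mu_j-\mu_j')\ge\Delta_j(\Delta_j-\Delta_{j-1})\ge\tfrac12(\Delta_j^2-\Delta_{j-1}^2).$$

Summation over $j$ gives $\langle x-x',T(x)-T(x')\rangle\ge0$.

Finally $\langle d,b_j\rangle=-1$, so $\langle d,T(x)\rangle=\varepsilon/2-M(x)$. We have $M=0$ on $I$, and $M\ge\varepsilon$ on $\gamma(t)+I$ for $t>0$. Lemma 3 completes the proof. □

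In a reflexive Banach space with the weak topology, Theorem 5 applies to every bounded closed convex set which is not norm compact.

## 5. Dependence on the surrounding space.

We show that the restriction to finite dimension in Theorem 4(d) cannot be removed. Let $X:=\mathbb R^{\mathbb N}$ with the product topology, so that $X^*$ consists of the finitely supported sequences. Set

$$\|x\|:=\sup_i|x_i|,\qquad|x|^2:=\sum_i2^{-i}x_i^2,\qquad C:=\{x\mid\|x\|^2+|x|^2\le1\}.\tag{13}$$

Then $C$ is compact, convex and infinite-dimensional, and $|\cdot|$ induces its topology. Strict inequality in (13) defines a subset $C^\circ$ which is open in $\ell_\infty$. The word "norm" refers below to $\|\cdot\|$.

Let $T:C\rightrightarrows X^*$ be monotone and satisfy (A). We use three facts.

(α) The values of $T$ on a segment are supported in a common finite set. Indeed they form a weak* compact set, and weak* bounded subsets of $X^*$ are finite-dimensional.

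(β) Each point of $C^\circ$ has a norm neighbourhood on which $T$ is bounded in $\ell_1$. This is the local boundedness of monotone operators at interior points of their domain [13], applied in $\ell_\infty$.

(γ) Let $A\subset C$ be compact and convex, and $w\in A$. Then $\langle v-w,y\rangle\ge0$ holds for all $v\in A$ and $y\in T(v)$ iff some $\overline y\in T(w)$ satisfies $\langle v-w,\overline y\rangle\ge0$ for all $v\in A$. This is Minty's lemma; see [12], Remark 2.

Applying (γ) to $T-y$, we see that a pair $(w,y)\in C^\circ\times X^*$ which is monotonically related to the graph of $T$ belongs to it. Let $F_N$ be the set of $v\in C^\circ$ such that $T(v)$ contains a vector supported in $\{1,\dots,N\}$. By (β) and the preceding observation, $F_N$ is norm closed in $C^\circ$. These sets cover $C^\circ$. By Baire's theorem, the union of their norm interiors is norm dense in $C^\circ$.

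The proof of the next lemma constructs a boundary point without a supporting functional, in the spirit of James [6].

**Lemma 6.** *Let $v$ be a norm interior point of $F_N$, and let $c\in\ell_\infty$ satisfy $\|c\|^2+|v|^2<1$. Then $v^M:=(v_1,\dots,v_M,c_{M+1},c_{M+2},\dots)$ belongs to $F_N$ for all large $M$.*

*Proof.* Let $Z:=\{w\in\ell_\infty\mid w_1=\dots=w_N=0\}$ and $Z_C:=Z\cap(C-v)$. The set

$$W:=\{w\in Z_C\mid\langle w'-w,y\rangle\ge0\ \ \forall w'\in Z_C,\ \forall y\in T(v+w')\}$$

is compact and convex. By (γ), for $w\in Z$ with $v+w\in C^\circ$ we have

$$w\in W\iff v+w\in F_N.\tag{14}$$

So $W$ contains a ball of $Z$ around $0$, and its gauge $g$ is norm continuous on $Z$. By separation, $g=\sup_{e\in W^*}\langle\cdot,e\rangle$, where $W^*$ is the set of finitely supported $e\in Z$ with $\langle\cdot,e\rangle\le1$ on $W$. The set $W^*$ is bounded in $\ell_1$.

Put $b:=c-v$. If $\lambda>1$ is close to $1$ and $N'\ge N$ is large, then

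$$G:=\{(\theta_ib_i)_i\mid0\le\theta_i\le\lambda,\ \theta_i=0\text{ for }i\le N'\}$$

satisfies $v+G\subset C^\circ$. Indeed, for $w\in G$ we have $\|v+w\|\le\max(\|v\|,\|c\|)+(\lambda-1)\|b\|$ and $|w|\le\lambda\|b\|2^{-N'/2}$.

Suppose the lemma fails. By (14) there are, for infinitely many $M$, vectors $e^M\in W^*$ with $\langle v^M-v,e^M\rangle>1$. We keep a subsequence which converges coordinatewise to some $e\in\ell_1$. We then enlarge $N'$ so that $|\langle w,e\rangle|<\lambda-1$ on $G$.

Starting from $w^0:=0$, we construct finitely supported $w^n\in G$ and vectors $h^n\in W^*$ with

$$1-1/n<\langle w^n,h^n\rangle\le g(w^n)<1\qquad(n\ge1).$$

Given $w^n$, take $M$ from the subsequence so large that $\langle w^n,e^M\rangle>1-\lambda$, and that $M$ exceeds $n$, $N'$ and the supports of $w^n,h^1,\dots,h^n$. Let $b'$ be the restriction of $v^M-v$ to the support of $e^M$. Then

$$g(w^n+\lambda b')\ge\langle w^n+\lambda b',e^M\rangle>1>g(w^n).$$

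So for some $\theta\in[0,\lambda]$ the point $w^{n+1}:=w^n+\theta b'$ satisfies $1-\frac1{n+1}<g(w^{n+1})<1$, and $h^{n+1}$ can be chosen.

The coordinatewise limit $w$ of the $w^n$ lies in $G\cap W$. Since $\langle w,h^n\rangle=\langle w^n,h^n\rangle$, we have $g(w)=1$. For small $\tau>0$, (14) therefore gives $v+(1+\tau)w\in C^\circ\setminus F_N$. Choose a value of $T$ at this point, replace its first $N$ coordinates by zero, and normalize it. By (α) these vectors accumulate, as $\tau\to0$, at a finitely supported $h\in Z$, $h\ne0$.

The definition of $W$ shows that $w$ maximizes $\langle\cdot,h\rangle$ on $W$. Since $h$ is finitely supported, so does $w^n$ for large $n$. This is impossible, because $g(w^n)<1$ makes $w^n$ an interior point of $W$ in $Z$. □

**Theorem 6.** *On the set $C\subset\mathbb R^{\mathbb N}$ of* (13), *problem* (2) *is solvable for every constraint mapping and every monotone $T:C\rightrightarrows X^*$ satisfying* (A).

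*Proof.* Suppose there is no solution, and define $P$ by (9). It suffices to verify the hypothesis of Lemma 1.

Let $u\in K(u)$, and take $x$ from Lemma 2. For small $t>0$, the points $z:=u+t(x-u)$ and $z^+:=u+2t(x-u)$ satisfy $\langle z-u,y^+\rangle<0$ for some $y^+\in T(z^+)$. Let $\pi_0(u')$ and $\pi_1(u')$ be the points of $K(u')$ nearest to $u$ and to $x$ with respect to $|\cdot|$. Then $\sigma:=(1-t)\pi_0+t\pi_1$ is a continuous selection of $K$ with $\sigma(u)=z$, and

$$\|\sigma\|^2+|\sigma|^2\le1-t(1-t)|\pi_0-\pi_1|^2.\tag{15}$$

We claim that $\sigma(u')\in P(u')$ for $u'$ near $u$.

Otherwise there are $u_n\to u$ and $y_n\in T(u_n)$ such that $z_n:=\sigma(u_n)$ satisfies $\langle z_n-u_n,y_n\rangle\ge0$. For $y\in T(w)$, monotonicity gives $\langle w-z_n,y_n\rangle\le\langle w-u_n,y_n\rangle\le\langle w-u_n,y\rangle$. Hence

$$y\in T(w),\ \ \langle w-u,y\rangle<0\quad\Longrightarrow\quad\langle w-z_n,y_n\rangle<0\ \text{ for large }n.\tag{16}$$

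Put $\rho_0:=\limsup\|z_n\|$. By (15), $z\in C^\circ$, and there is $\rho>\rho_0$ with $\rho^2+|z|^2<1$. There is a norm open neighbourhood $V\subset C^\circ$ of $z$ such that

$$\rho^2+|v|^2<1\quad\text{and}\quad\langle v-u,y\rangle<0\qquad\forall v\in V,\ \forall y\in T(v).\tag{17}$$

The second inequality follows from (β) and $\langle z^+-v,y\rangle\le\langle z^+-v,y^+\rangle$, since both $z^+-v$ and $v-u$ tend to $z-u$ as $v\to z$.

By (16) with $w=z$, we have $y_n\ne0$ for large $n$. Passing to a subsequence, let $\widehat y_n:=y_n/\|y_n\|_{\ell_1}$ converge coordinatewise to $e\in\ell_1$. Then $\|\widehat y_n-e\|_{\ell_1}\to\omega:=1-\|e\|_{\ell_1}$. Along a further subsequence, the vectors $\widehat y_n-e$ are disjointly supported up to errors tending to $0$ in $\ell_1$. So we can choose $c_i=\pm\rho$ such that $\langle c,\widehat y_n-e\rangle\to\rho\omega$. Every $w$ which agrees with $c$ from some index on then satisfies

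$$\liminf_n\langle w-z_n,\widehat y_n\rangle\ge\Lambda(w),\quad\text{where }\ \Lambda(\cdot):=\langle\cdot-z,e\rangle+(\rho-\rho_0)\omega.\tag{18}$$

The norm open set $\{v\in V\mid\Lambda(v)>0\}$ is nonempty, because $\omega>0$ or $e\ne0$. So it contains a norm interior point $v$ of some $F_N$. By Lemma 6, for large $M\ge N$ the point $w:=v^M$ lies in $F_N$ and satisfies $\Lambda(w)>0$. For small $\tau>0$ the point $v':=v+\tau(v-u)$ lies in $V\cap F_N$.

Choose $y\in T(w)$ and $y'\in T(v')$ supported in $\{1,\dots,N\}$. Since $w$ and $v$ agree in these coordinates,

$$0\le\langle v'-w,y'-y\rangle=\tau\langle v-u,y'-y\rangle.$$

With (17) we obtain

$$\langle w-u,y\rangle=\langle v-u,y\rangle\le\langle v-u,y'\rangle=\frac{\langle v'-u,y'\rangle}{1+\tau}<0.$$

Now (16) contradicts (18). □

**Remark 3.** The set (13) carries the same topology as a weak* compact subset of $\ell_\infty=\ell_1^*$. There Theorem 5 applies, with one half of the unit vectors as the sequence. Thus on one and the same compact convex set, every monotone problem (2) satisfying (A) is solvable in $\mathbb R^{\mathbb N}$, but not in $\ell_\infty$. In infinite dimension, statement (d) of Theorem 4 therefore admits no characterization by the affine and topological structure of $C$ alone. We do not determine all pairs $(X,C)$ for which it holds.
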